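# Deletion-Robust Streaming Beyond Stored Elements: Black-Box Reductions for Arbitrary One-Pass Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

How can a streaming algorithm honor a deletion request for a data point that it never stored, but only folded into counters, hashes or model parameters? Mirzasoleiman, Karbasi and Krause (2017) made streaming algorithms robust to $m$ deletions when the memory is a set of data points and the objective is fixed. We give reductions that assume nothing about the contents of the memory. Let an insertion-only algorithm use $S$ bits and be correct for every order of up to $n$ insertions. Up to logarithmic factors, and with small constant failure probability:

1. If it is deterministic and computes a function defined on all multisets, then $O(mS)$ bits suffice under $m$ deletions. This is optimal.
2. If it is deterministic and approximates such a function, then $O(m^2S)$ bits suffice, at three times the error.
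3. If it is any randomized algorithm for any search, promise or approximation problem, then $\sqrt n\cdot\mathrm{poly}(S,m)$ bits preserve its guarantee, provided each request states when its element arrived. The factor $\sqrt n$ disappears if the data can be preprocessed offline, or if the deleted positions follow a known distribution.

The reductions bound memory but not running time, and assume a stream fixed in advance. They guarantee correct answers, not erasure of the memory.

## 1. Introduction

Services that collect data in real time keep a small summary and discard the rest. When a user later invokes the right to be forgotten, the service must answer as if her data were absent, without access to the discarded data. Most streaming algorithms are designed for insertions only, and it would be far better to add deletions to them automatically than to redesign each one.

Mirzasoleiman et al. (2017) gave such a reduction for submodular maximization. Their ROBUST-STREAMING chains $m+1$ copies of an algorithm, each reading what the previous copy discards. It withstands $m$ deletions with the same approximation guarantee. The argument needs the memory to consist of data points, so that one can see whether a deletion has touched it. It also needs discarded points to have no effect on the objective.

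Many summaries have neither property. Every point may move a centroid, increment a counter or alter a hash. In general the state is an order-dependent, non-invertible function of everything read so far, and keeping one run for every possible deletion set takes $\binom nm$ runs. This leaves a basic question: *does the existence of a small-memory insertion-only algorithm, by itself, imply a small-memory algorithm for a few deletions?*

In this paper we show that it does. For functions computed exactly by a deterministic algorithm, the factor $m$ paid by ROBUST-STREAMING is, up to logarithms, the price in general (Theorems 1 and 4). Deterministic approximations of a function survive with a factor $m^2$ and tripled error (Theorem 2).

Our most general result, Theorem 3, applies to every one-pass algorithm. After the deletions, it produces a state distributed almost exactly like the state of the original algorithm on the surviving data, read in some order. Every guarantee that holds for all orders is therefore inherited. For adversarial deletions in one pass, this result costs a factor $\sqrt n$ and needs requests to carry arrival positions.

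The common idea is that an $S$-bit state can rule out very few elements. The state we already have could therefore have arisen from a different input, and we can choose an input from which the deleted elements are easy to remove.

## 2. Background and Related Work

For submodular maximization with a fixed objective, the memory of ROBUST-STREAMING was later reduced from a product to roughly a sum of the solution size and $m$ (Mitrović et al., 2017; Kazemi et al., 2018; Dütting et al., 2022; Zhang et al., 2022). Feldman et al. (2020) applied the chain to two-player protocols. These methods store elements. On their own problems they are more efficient than ours.

Streams with a bounded number of deletions have otherwise been studied one problem at a time, for example for maximal matching (Khanna et al., 2025) and spanning forests (Cheung et al., 2026; Chao et al., 2026). Jayaram & Woodruff (2018) bound the deleted fraction of a norm instead. Li et al. (2014) characterize algorithms that already handle unrestricted deletions. We know of no earlier reduction from arbitrary insertion-only algorithms.

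In machine unlearning, Ghazi et al. (2023) handle mergeable encodings by giving each user a ticket that encodes other users' data. Cherapanamjeri et al. (2025) study $m$ deletions without tickets. They give a bound exponential in $m$ for realizability testing, and show that such growth is necessary for halfspaces. Gunn (2026) predicts the effect of deletions under a stability assumption.

The closest work in technique is that of Feldman et al. (2010). They make deterministic streaming algorithms for symmetric functions mergeable, by guessing an input consistent with a state. Theorems 1 and 2 borrow this device. Merging alone does not remove an element, and they prove that their simulation cannot extend to promise or search problems, which Theorem 3 covers.

Lemma 1 below is a counting argument familiar from streaming lower bounds (for a recent use see Hajiaghayi et al., 2026). Theorem 3 combines the chain of Mirzasoleiman et al. (2017) with multiplicative weights (Freund & Schapire, 1999).

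## 3. Deletion-Robust Model

### 3.1. Insertion-Only Algorithms

Elements come from a universe $U$ of size $N\ge2$, and at most $n\ge 2$ are inserted. A *one-pass algorithm* $\mathcal A$ consists of a set of at most $2^S$ states, an initial state $q_0$, an update rule for each element, and an output rule. The initial state and the rules may be random. Any random seed that is reused is part of the state.

We assume that the state records the number of elements read, capped at $n+1$. This adds $O(\log n)$ bits and ensures $S\ge\log n$. A *word* is a finite sequence of elements. For multisets, $+$, $-$ and $\cap$ add, subtract and take the minimum of multiplicities. We write $\log$ for the base-2 logarithm.

### 3.2. Streams with Deletions

A dynamic stream interleaves the insertions with at most $m$ deletions, where $1\le m\le n$. Each request names an element that is currently present. At the time of a query, $A$ is the multiset inserted so far and $D\subseteq A$ is the multiset deleted so far. The answer must be correct for $A-D$. The stream and the query time are independent of the algorithm's coins. We say that requests *carry positions* if each also gives the index of the insertion it cancels.

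### 3.3. What Is Charged and What Is Guaranteed

Memory is the number of bits retained between updates. Computation within an update or a query is unrestricted, and our reductions use exhaustive search. They also store the requests until the query. Unlike ROBUST-STREAMING, they are therefore neither fast nor a means of physically erasing data.

A *replay* of a multiset $X$ is the state that $\mathcal A$ reaches on a random ordering of $X$, where the ordering is independent of the coins of $\mathcal A$. Suppose $\mathcal A$ succeeds with probability $1-\eta$ on every ordering of $X$. Then a state within total variation distance $\delta$ of a replay succeeds with probability at least $1-\eta-\delta$. The input needs to satisfy a promise only after the deletions.

## 4. Example Applications

### 4.1. Summaries Whose Objective Depends on the Data

In exemplar-based clustering, a summary $T$ has value $\sum_{a\in A}\max_{e\in T}\mathrm{sim}(a,e)$. A deletion removes both a candidate exemplar and a term of the objective, even if the point was never selected. Reductions for a fixed objective do not cover this. Theorem 3 applies to any one-pass algorithm for such a problem.

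### 4.2. Sketches and One-Pass Learners

Suppose that, once its seed is fixed, an algorithm is deterministic and its output depends only on the multiset it has read. Linear sketches, min-hash sketches and any mixture of the two have this form, as do learners built on order-independent statistics. Store the seed and apply Theorem 1. With probability $1-\delta$, the answer is exactly what rerunning on $A-D$ with that seed would give. No tickets are needed.

## 5. Robust Streaming Algorithms

We first explain why the two standard remedies fail. We then treat exact functions, approximations and arbitrary problems in turn. All proofs are in the supplementary materials.

### 5.1. Neither Chaining nor Subtracting Is Enough

**Bad Example (Top Key).** Elements are pairs (key, payload), and we want the total payload of the elements with the largest key. An insertion-only algorithm keeps one key and one sum. It holds no elements, so a chain cannot tell which of its copies a deletion has affected. Subtracting a payload works until the last element with the top key is deleted. At that point the required sum has already been overwritten.

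This example is easy to repair by hand. A general reduction must find the repair without knowing what the bits of the state mean.

### 5.2. Hiding an Element in a State

Let $\mathcal A$ be deterministic. Suppose a word leads from state $q$ to state $q'$. Call an element $x$ *exposed* by this transition if no word containing $x$ leads from $q$ to $q'$. A *$p$-sample* of a list keeps each entry independently with probability $p$.

**Lemma 1** *Feed a $p$-sample of a list $B$ to $\mathcal A$, starting in any fixed state, and let $F$ be the number of entries of $B$ that are exposed. Then $\mathbb E F\le S/p$, and $\Pr[F>(S+\lambda)/p]\le e^{-\lambda}$ for all $\lambda>0$.*

Algorithm 1 spreads the data over $r$ runs of $\mathcal A$. It releases an element from its buffer only when most runs will look as though they contain that element. At a query, any explanation consistent with the memory then gives the right answer.

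**Algorithm 1** EXACT-ROBUST

```
r ← least even integer ≥ max{6m, log(n/δ)}
q_1, ..., q_r ← q_0;   B ← ∅;   D ← ∅

Add(x):
  append x to B
  if |B| = 16rS:
    take the first entry y of B that is exposed with probability
      at most 1/16 when a (1/r)-sample of B is fed from q_0
    release y: remove it from B, draw a uniform color j, feed y to q_j

Delete(x):  add x to D

Query (on a copy of the memory):
  D_0 ← D ∩ B;   D_1 ← D − D_0
  draw a uniform color for each entry of B
  discard entries forming D_0; feed the others to the runs of their colors
  find multisets Y_j, E_j with E_1 + ... + E_r = D_1 such that,
    for each j, some ordering of Y_j + E_j leads from q_0 to q_j
  return g(Y_1 + ... + Y_r)
```

**Theorem 1** *Let $g$ be defined on all multisets of size at most $n$. Suppose a deterministic $S$-bit algorithm outputs $g(X)$ on every ordering of every such $X$. Then Algorithm 1 uses*

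$$O\big((m+\log(n/\delta))\,S\log N\big)$$

*bits. At any given time, with probability at least $1-\delta$, it returns $g(A-D)$ simultaneously for all $D\subseteq A$ with $|D|\le m$.*

### 5.3. Dealing with Approximation

If $\mathcal A$ only approximates $g$, every guessed input adds error. Algorithm 2 therefore makes a single guess. It keeps a *main* run, and a *bank* run that reads so few elements that it probably avoids $D$. An element enters the main run only when it can be hidden in the bank.

**Algorithm 2** APPROX-ROBUST

```
Λ ← ⌈log(n+1)⌉;   p ← δ/(4m²Λ);   λ ← ln(4mn/δ);   β ← ⌈4(S+λ)/p⌉
keep a main run, a bank run, and buffers at levels 0, ..., Λ−1

Add(x):  put x in level 0
  whenever a level holds β entries, perform a round on it:
    repeat 2m times (each repetition is a step):
      remove a p-sample of the level and feed it to the bank
      note which remaining entries are exposed by this transition
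    feed to the main run each entry exposed in at most m steps
    if more than β/2 entries remain, abort
    move the remaining entries to the next level, one at a time

Delete(x):  add x to D

Query (on a copy of the memory):
  B ← all buffered entries;   D_0 ← D ∩ B;   D_1 ← D − D_0
  find Z such that some ordering of D_1 + Z leads from q_0
    to the state of the bank
  feed Z + (B − D_0) to the main run and return its output
```

**Theorem 2** *Let $g$ map all multisets of size at most $n$ into a metric space. Suppose a deterministic $S$-bit algorithm outputs a point within distance $\epsilon$ of $g(X)$ on every ordering of every such $X$. Then Algorithm 2 uses*

$$O\big(m^2\delta^{-1}(S+\log(1/\delta))\log^2 n\,\log N\big)$$

*bits. At any given time, with probability at least $1-\delta$, it returns a point within distance $3\epsilon$ of $g(A-D)$.*

For positive values and the metric $|\ln a-\ln b|$, a $(1+\epsilon)$-approximation becomes a $(1+\epsilon)^3$-approximation. Deterministic approximation schemes thus remain approximation schemes.

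### 5.4. Dealing with Arbitrary Algorithms

The previous algorithms evaluate $\mathcal A$ on inputs that never occurred. Such inputs may violate a promise, put nonexistent elements into a solution, or depend on the coins of $\mathcal A$. In general we need a genuine run on the surviving data.

Give each inserted element a tag in $[n]$ that makes it unique, and call the pair a *record*. The algorithm $\mathcal A$ sees only the element. Take a block $P$ of records, hold back a small random set $T$, and feed the rest, reaching a state $\sigma$. Since $\sigma$ says little about $T$, it could equally have arisen by holding back some $T'\supseteq D$. If we can name such a $T'$, we may regard $\sigma$ as a state that never saw $T'$, and feed $T'\setminus D$ at the very end. Everything computed after $\sigma$ stays valid. The difficulty is to name $T'$ once the block is gone.

Let $\mu$ be a distribution on subsets of $P$ of size at most $m$. For a multiset $Z$ of sets, write $\cup Z$ for the union of its members. The integers $s$ and $t<\ell_0<L$ are polynomials fixed in the supplement.

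**Encode**$(\rho,P,\mu)$.

1. Draw $X_1,\dots,X_L$ independently from $\mu$, and let $Z_i$ be the multiset $\{X_1,\dots,X_i\}$.
2. From state $\rho$, feed $P\setminus\cup Z_L$ in arrival order. Then, for $i=L,\dots,t+1$, feed $\cup Z_i\setminus\cup Z_{i-1}$ in a fixed order of the records.
3. Let $\rho_i$ be the state before step $i$, let $\rho_t$ be the final state, and put $W_i=(\rho_i,Z_i)$. Set $\sigma=\rho_t$ and $T=\cup Z_t$.
4. Draw $\ell$ uniformly from $\{\ell_0,\dots,L-1\}$ and keep the *note* $(W_\ell,\sigma,T)$.

The passage from $W_i$ to $W_{i-1}$ removes a uniformly random member of $Z_i$ and feeds those of its records that lie in no remaining member. This rule does not involve $\rho$, $P$ or $\mu$, and can be started from any pair $w$ of a state and a multiset of at least $t$ sets.

Let $K_w$ be the law of the pair reached from $w$ when $t$ sets remain. Let $G_w$ be the law of the triple $(X,\sigma,\cup Z)$, where $(\sigma,Z)\sim K_w$ and $X$ is a uniform member of $Z$.

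**Decode**$(W_\ell,\sigma,D)$.

1. Draw $Y_1,\dots,Y_s$ independently from $K_{W_\ell}$, and let $Z^+=Z_\ell+\{D\}$.
2. Choose the state $\hat\rho$ that maximizes $\prod_i K_{(\hat\rho,Z^+)}(Y_i)$, breaking ties by a fixed order of the states.
3. Return a sample $T'$ of the third coordinate of $G_{(\hat\rho,Z^+)}$, conditioned on the first two being $(D,\sigma)$. If that event has probability zero, return $D$.

In words, the decoder fits a state in which $D$ has not yet been read and from which the future looks the same. Define $\mathrm{err}(D)$ as the total variation distance between two laws:

- the *real* law of $(\sigma,T')$, from Encode followed by Decode;
- the *ideal* law of $(\sigma,T)$, from Encode with $X_1$ set to $D$.

In the ideal law, $D$ really is held back.

**Lemma 2** *For every $\gamma\in(0,1/2)$ there are $s,t,\ell_0,L\le\mathrm{poly}(S,m,\log N,1/\gamma)$ such that $\mathbb E_{D\sim\mu}\,\mathrm{err}(D)\le8\gamma$ for all $\rho$, $P$ and $\mu$.*

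To pass from a typical $D$ to every $D$, we chain $R$ independent copies of $\mathcal A$. Each copy concentrates on the deletion sets that its predecessors handle badly.

**Algorithm 3** REPLAY-ROBUST

```
γ ← δ/(24m);   R ← ⌈m log(n+1)/(8γ)⌉;   start R copies of the algorithm

Add(x):  append x to the current block P
  if P is full:
    u(E) ← 1 for every nonempty E ⊆ P with |E| ≤ m
    for j = 1, ..., R:
      μ_j ← u, normalized;   ρ ← state of copy j
      Encode(ρ, P, μ_j); store the note; copy j moves to σ
      u(E) ← u(E)·2^err(E) for all E, with err taken for (ρ, P, μ_j)
    empty P

Delete(x):  add the record x to D

Query (on a copy of the memory):
  draw j uniformly
  for each completed block P, using the note of copy j:
    T' ← Decode(W_ℓ, σ, D ∩ P) if D meets P, and T' ← T otherwise
  feed to copy j the records of all sets T' and of the current block,
    except those in D, and return its state
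```

**Theorem 3** *There is $\kappa=\mathrm{poly}(S,m,\log N,1/\delta)$ such that the following holds for every $S$-bit one-pass algorithm, deterministic or randomized. In each setting below, one can output a state within total variation distance $\delta$ of a replay of $A-D$.*

*(a) Arbitrary deletions, one pass. If requests carry positions, $\sqrt n\,\kappa$ bits suffice for a query at any given time.*

*(b) Arbitrary deletions, offline preprocessing. If $A$ can be examined in full before the requests arrive, a summary of $\kappa$ bits suffices. Positions are not needed.*

*(c) Random deletions, one pass. Suppose there are exactly $n$ insertions, requests carry positions, and the set of at most $m$ deleted positions is drawn from a distribution known in advance. Then $\kappa$ bits suffice for a query at the end, with the distance averaged over that distribution.*

We have not optimized $\kappa$. The proof gives $S^4m^{17}\delta^{-13}$ up to logarithmic factors, so the theorem is of interest when $S$ and $m$ are much smaller than $n$. Table 1 collects the results.

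| Result | Base algorithm | Setting | Guarantee | Memory |
|---|---|---|---|---|
| ROBUST-STREAMING | stores elements, fixed objective | one pass | unchanged | $m+1$ copies |
| Theorem 1 | deterministic, total function | one pass | exact | $mS$ |
| Theorem 2 | deterministic, error $\epsilon$ for a total function | one pass | error $3\epsilon$ | $m^2S$ |
| Theorem 3(a) | arbitrary | one pass, positions | unchanged | $\sqrt n\,\mathrm{poly}(S,m)$ |
| Theorem 3(b) | arbitrary | offline preprocessing | unchanged | $\mathrm{poly}(S,m)$ |
| Theorem 3(c) | arbitrary | one pass, positions, known random deletions | unchanged | $\mathrm{poly}(S,m)$ |

*Table 1: Black-box reductions for $m$ deletions. Our bounds omit logarithmic factors and allow a constant additional failure probability.*

## 6. Optimality

A standard augmented-indexing argument (Miltersen et al., 1998) shows that Theorem 1 is tight up to logarithmic factors.

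**Theorem 4** *For all $k\ge2$ and $m\ge1$, with $n=km$ and $N=8km^2$, there is a function on multisets that a deterministic algorithm computes with $S=O(k\log 2m)$ bits, and for which every algorithm that is correct with probability $2/3$ under $m$ deletions needs $\Omega(mS)$ bits. This holds even with positions and offline preprocessing.*

## 7. Conclusion

We have shown that robustness to a few deletions follows from the existence of an insertion-only algorithm, whatever its memory contains. For deterministically computed functions the overhead is linear in $m$ up to logarithms, and this is optimal. For arbitrary algorithms the guarantee can be preserved up to a small failure probability. We were not able to remove the factor $\sqrt n$ or the positions from Theorem 3(a), and we have no lower bound showing that either is needed. Settling this, and finding broad classes of algorithms for which the decoders are efficient, are the main open problems.

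## References

Chao, Z., Cen, J., Ma, H., and Wang, H. Space-optimal algorithms for spanning forests in dynamic streams at every confidence level: With and without deletion constraints. arXiv:2611.04365, 2026.

Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., and Shetty, A. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.

Cheung, T.-M., Hsiang, Y., Huang, S.-E., Lin, P.-T., and Tsai, M.-T. Space-optimal spanning tree algorithms in bounded-deletion streams. arXiv:2611.41602, 2026.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

Dütting, P., Fusco, F., Lattanzi, S., Norouzi-Fard, A., and Zadimoghaddam, M. Deletion robust submodular maximization over matroids. In *ICML*, 2022.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 2010.

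Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

Freund, Y. and Schapire, R. E. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sekhari, A., and Zhang, C. Ticketed learning-unlearning schemes. In *COLT*, 2023.

Gunn, S. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

Hajiaghayi, M., Monemizadeh, M., and Yang, X. The complexity of submodular matching in one-pass streams. arXiv:2611.35129, 2026.

Jayaram, R. and Woodruff, D. P. Data streams with bounded deletions. In *PODS*, 2018.

Kazemi, E., Zadimoghaddam, M., and Karbasi, A. Scalable deletion-robust submodular maximization: Data summarization with privacy and fairness constraints. In *ICML*, 2018.

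Khanna, S., Konrad, C., and Dark, J. Streaming maximal matching with bounded deletions. In *ICALP*, 2025.

Li, Y., Nguyen, H. L., and Woodruff, D. P. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.

Mirzasoleiman, B., Karbasi, A., and Krause, A. Deletion-robust submodular maximization: Data summarization with "the right to be forgotten". In *ICML*, 2017.

Mitrović, S., Bogunovic, I., Norouzi-Fard, A., Tarnawski, J., and Cevher, V. Streaming robust submodular maximization: A partitioned thresholding approach. In *NIPS*, 2017.

Zhang, G., Tatti, N., and Gionis, A. Coresets remembered and items forgotten: Submodular maximization with deletions. In *ICDM*, 2022.

## Supplementary Materials

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats, and $\mathrm{TV}$ is total variation distance. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\sum_y\sqrt{p(y)q(y)}\le\sqrt{1-\mathrm{TV}(p,q)^2}$.

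### Proof of Lemma 1

Let $\pi(q')$ be the probability of reaching $q'$, and $F(q')$ the number of entries exposed in that case. To reach $q'$, the sample must avoid all these entries. Hence

$$\pi(q')\le(1-p)^{F(q')}\le e^{-pF(q')}.$$

It follows that $p\,\mathbb EF\le\sum_{q'}\pi(q')\ln(1/\pi(q'))\le S$. The states with $F(q')>(S+\lambda)/p$ have total probability at most $2^Se^{-S-\lambda}\le e^{-\lambda}$. ∎

### Proof of Theorem 1

**Memory.** By Lemma 1, a full buffer has at most $rS$ exposed entries in expectation, out of $16rS$. So the entry $y$ exists. The algorithm stores $r$ states and at most $16rS+m$ elements, which gives the stated bound.

**A congruence.** Write $X\equiv Y$ if $|X|=|Y|\le n$ and $g(X+Z)=g(Y+Z)$ whenever $|X|+|Z|\le n$. This is an equivalence relation. It is preserved by adding a multiset to both sides, as long as the size stays at most $n$.

Suppose orderings of $X$ and $Y$ lead from $q_0$ to the same state, with $|X|\le n$. Then $X\equiv Y$: the counter gives $|X|=|Y|$, and the two runs agree on every continuation.

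Say that $x$ *fits* in $X$ if $X\equiv\{x\}+Z$ for some $Z$. Fitting is preserved when $X$ is enlarged, up to size $n$. If feeding $X$ from $q_0$ does not expose $x$, then $x$ fits in $X$.

**Every released element fits in many colors.** Release decisions do not depend on colors. So at the query, all inserted entries have independent uniform colors. Let $X_j$ be the multiset of those with color $j$.

Fix a released entry $x$. The entries of color $j$ in the buffer at the moment $x$ was chosen form a $(1/r)$-sample of that buffer. Thus $x$ fails to fit in $X_j$ with probability at most $1/16$. We claim that for every set $C$ of colors,

$$\Pr[x\text{ fits in no }X_j,\ j\in C]\le16^{-|C|}.\tag{1}$$

This is an instance of negative association (Dubhashi & Ranjan, 1998), and we prove it directly. One entry at a time, replace the choice of a single color by independent membership in each $X_j$ with probability $1/r$. Fix the memberships of all other entries. By monotonicity, the event in (1) is either impossible or says that this entry avoids a certain set of $u$ colors. The replacement changes its probability from $1-u/r$ to $(1-1/r)^u$, which is no smaller. After all replacements the $X_j$ are independent and have their original marginals. This proves (1).

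Hence $x$ fails for at least $r/2$ colors with probability at most $2^r16^{-r/2}=2^{-r}\le\delta/n$. With probability at least $1-\delta$, every released entry therefore fits in more than $3m$ of the $X_j$. This event does not involve $D$. Assume it from now on.

**Every explanation is right.** Let $X_j^-$ be $X_j$ without the discarded buffer entries, so that $q_j$ is the state of an ordering of $X_j^-$. Since $D\subseteq A$, the multiset $D_1$ is contained in the released entries. Choose released copies of $D_1$, let $E_j^*$ be those of color $j$, and put $Y_j^*=X_j^--E_j^*$. This is a valid solution of the search, and $\sum_jY_j^*=A-D$.

Let $(Y_j,E_j)$ be the solution found. For every $j$,

$$Y_j+E_j\equiv X_j^-=Y_j^*+E_j^*.$$

Call $j$ *clean* if $E_j=E_j^*=\emptyset$ and $X_j^-=X_j$. At most $2|D_1|+|D_0|\le2m$ colors are not clean. Each element of $D_1$ therefore fits in more than $m$ clean colors, and we can assign distinct clean colors to these elements greedily. So the sum $V$ of the clean $X_j$ satisfies $V\equiv D_1+Z$ for some $Z$.

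Let $F$ and $F^*$ be the sums of the $Y_j$ and of the $Y_j^*$ over the other colors. Then $F+D_1\equiv F^*+D_1$, and

$$\sum_jY_j\equiv F+V\equiv F+D_1+Z\equiv F^*+D_1+Z\equiv F^*+V=A-D.$$

All these multisets have size $|A-D|\le n$. The output is thus $g(A-D)$. ∎

### Proof of Theorem 2

**Memory.** A round passes on at most half of its entries, so level $i$ receives at most $n/2^i$ entries in total. Hence $\Lambda$ levels suffice, and there are at most $2n/\beta\le n$ rounds. The algorithm stores two states and at most $\Lambda\beta+m$ elements. Since $S\ge\log n$ and $m\le n$, we have $S+\lambda=O(S+\log(1/\delta))$, which gives the stated bound.

**Failure probability.** There are at most $2mn$ steps. By Lemma 1, with probability at least $1-2mne^{-\lambda}=1-\delta/2$, each exposes at most $(S+\lambda)/p$ entries. In that case at most $2(S+\lambda)/p\le\beta/2$ entries of a round are exposed in more than $m$ steps, so the algorithm never aborts.

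Fix in advance distinct insertions whose elements form $D$. Each takes part in at most $2m\Lambda$ steps. The probability that any of them enters the bank is therefore at most $2m^2\Lambda p=\delta/2$. Assume that neither failure occurs.

**Approximation guarantee.** Let $C$ and $M$ be the multisets read by the bank and by the main run. We have $A=C+M+B$ and $D\subseteq M+B$, so $D_1\subseteq M$.

Each entry of $M$ was unexposed in at least $m$ steps of its last round. We can thus assign to the elements of $D_1$ distinct steps in which they were unexposed. In each assigned step, replace the word fed to the bank by a word that contains the element and has the same start and end states. The resulting word contains $D_1$ and leads from $q_0$ to the state of the bank. So the search succeeds.

Let $Z$ be the multiset found, and put $V=(M-D_1)+(B-D_0)$. Then $A-D=C+V$, and the counter gives $|D_1+Z|=|C|$. Orderings of $C$ and of $D_1+Z$ reach the same state. Appending $V$ to both yields one output that is within $\epsilon$ of both $g(A-D)$ and $g(D_1+Z+V)$. These two values are therefore within $2\epsilon$ of each other.

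Finally, the main run has read $M+Z+(B-D_0)=D_1+Z+V$. Its output is within $\epsilon$ of $g(D_1+Z+V)$, and hence within $3\epsilon$ of $g(A-D)$. ∎

### Proof of Lemma 2

**Parameters.** Set

$$t=\Big\lceil\frac{S+1}{\gamma^2}\Big\rceil,\qquad s=\Big\lceil\frac{2(S+\ln(1/\gamma))}{\gamma^2}\Big\rceil,\qquad h=S+tm\ln(Nn+1),$$

$$J=\Big\lceil\frac{(s+1)h}{\gamma^2}\Big\rceil,\qquad \ell_0=t+t^2,\qquad L=\ell_0+J^2.$$

The pair $W_t$ takes at most $e^h$ values.

The pairs $W_L,\dots,W_i$ depend on $X_1,\dots,X_i$ only through $Z_i$. Given these pairs, $(X_1,\dots,X_i)$ is thus a uniformly random ordering of $Z_i$. Consequently $W_L,\dots,W_t$ is a Markov chain with the transition rule of Section 5.4, and $W_t$ has conditional law $K_{W_i}$ given $W_L,\dots,W_i$. Moreover, the average of $G_{W_i}$ is the law of $(X_1,\sigma,T)$.

Let $D\sim\mu$ be independent of Encode. Both $D$ and $X_1$ have law $\mu$, so $\mathbb E\,\mathrm{err}(D)$ is the distance between $(D,\sigma,T')$ and $(X_1,\sigma,T)$. We bound this distance.

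**Step 1: treating $D$ as a held-back set.** Put $Y_0=W_t$ and $\mathbf Y=(Y_0,\dots,Y_s)$. The triple $(D,\sigma,T')$ is a fixed randomized function of $(\ell,D,Z_\ell,\mathbf Y)$. This uses the fact that Decode accesses $\rho_\ell$ only to draw its samples.

Split the range of $\ell$ into $J$ windows of length $J$, and let $a$ be the first index of the window containing $\ell$. Consider four laws for the tuple. In each, the coordinates of $\mathbf Y$ are drawn independently, given the run.

| Law | $D$ | Each $Y_i$ drawn from |
|---|---|---|
| 0 | independent, from $\mu$ | $K_{W_\ell}$ |
| 1 | independent, from $\mu$ | $K_{W_a}$ |
| 2 | $X_{\ell+1}$ | $K_{W_a}$ |
| 3 | $X_{\ell+1}$ | $K_{W_{\ell+1}}$ |

Law 0 is the real one. We show that consecutive laws are within distance $\gamma$.

Let $\phi(i)=H(W_t\mid W_i)$. By the Markov property, $\phi$ is nondecreasing with values in $[0,h]$, and for fixed $a\le i\le a+J$,

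$$\mathbb E\,\mathrm{KL}(K_{W_a}\,\|\,K_{W_i})=\phi(i)-\phi(a)\le\phi(a+J)-\phi(a).$$

The right side averages to at most $h/J$ over the windows. Apply Pinsker's inequality to the $s+1$ independent samples, followed by Jensen's inequality. Laws 0 and 1 are then within $\sqrt{(s+1)h/(2J)}\le\gamma$, and so are laws 2 and 3.

For laws 1 and 2, fix the window and draw $\mathbf Y$ from $K_{W_a}$. Since the $X_i$ are independent,

$$\sum_{\ell=a}^{a+J-1}I(X_{\ell+1};Z_\ell,\mathbf Y)\le\sum_{\ell=a}^{a+J-1}I(X_{\ell+1};\mathbf Y\mid X_1,\dots,X_\ell)\le H(\mathbf Y)\le(s+1)h.$$

Each term on the left is the divergence of law 2 from law 1 for that $\ell$. These laws are therefore also within $\gamma$.

At a total cost of $3\gamma$, we may work under law 3. Condition on $\ell$ and on $W_{\ell+1}=w$. Then:

- $Z^+=Z_{\ell+1}$ is fixed, and $D$ is a uniform member of it;
- $Y_0,\dots,Y_s$ are independent samples of $K_w$, independent of $D$;
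- $\hat w=(\hat\rho,Z^+)$ is a function of $Y_1,\dots,Y_s$, so it is independent of $(D,\sigma)$.

**Step 2: the fitted state is accurate.** The decoder chooses among at most $2^S$ candidates, and $w$ is one of them. Let $w'$ be a candidate with $\mathrm{TV}(K_w,K_{w'})>\gamma$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $w'$ is at least that of $w$ with probability at most

$$\Big(\sum_y\sqrt{K_w(y)K_{w'}(y)}\Big)^s\le e^{-s\gamma^2/2}\le\gamma e^{-S}.$$

A union bound gives

$$\mathbb E\,\mathrm{TV}(K_w,K_{\hat w})\le2\gamma.\tag{2}$$

**Step 3: the state says little about any one held-back set.** Label the $\ell+1$ members of $Z^+$ and run the chain from $w$. Let $i_1,\dots,i_t$ be the labels of the remaining members, in random order. They form a uniform sample without replacement. Using $\ell\ge t+t^2$,

$$\sum_{k=1}^tI(i_k;\sigma)\le t\ln(\ell+1)-H(i_1,\dots,i_t)+H(\sigma)\le t\ln\frac{\ell+1}{\ell+1-t}+S\le1+S.$$

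By symmetry, $I(i_1;\sigma)\le(S+1)/t\le\gamma^2$. Under $G_w$, the pair $(X,\sigma)$ is thus within distance $\gamma$ of the product of its marginals. That product is exactly the law of $(D,\sigma)$ under law 3.

**Step 4: combining the errors.** Fix $\hat w$, and write $\Delta=\mathrm{TV}(K_w,K_{\hat w})$. Then $\mathrm{TV}(G_w,G_{\hat w})\le\Delta$.

The decoder extends $(D,\sigma)$ by the conditional law of the third coordinate under $G_{\hat w}$. By Step 3, the law of $(D,\sigma)$ is within $\gamma+\Delta$ of the law of the first two coordinates under $G_{\hat w}$. So $(D,\sigma,T')$ is within $\gamma+\Delta$ of $G_{\hat w}$, and within $\gamma+2\Delta$ of $G_w$.

Average over $\hat w$ using (2), and then over $w$ and $\ell$. Under law 3, the triple $(D,\sigma,T')$ is within $5\gamma$ of $(X_1,\sigma,T)$. Adding the cost of Step 1 gives $8\gamma$. ∎

### Proof of Theorem 3

**Most copies handle every deletion set.** For (a), use positions as tags and run Algorithm 3 with blocks of $\lceil\sqrt n\rceil$ records.

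Fix a block, and let $\mathrm{err}_j$ be the error function of copy $j$ in it. We have $2^x\le1+x$ on $[0,1]$. By Lemma 2, each update therefore multiplies the total weight by at most $1+8\gamma$. The initial total is at most $(n+1)^m$. Hence, for every nonempty subset $E$ of the block with $|E|\le m$,

$$\sum_{j=1}^R\mathrm{err}_j(E)\le m\log(n+1)+\frac{8\gamma R}{\ln2}\le24\gamma R=\frac{\delta R}{m}.\tag{3}$$

This holds for every outcome of the coins.

**Comparison with a replay.** Fix $j$ and condition on the entire history of copies $1,\dots,j-1$. This history is independent of the coins of copy $j$, and it determines $\mu_j$ in every block.

For block $i$, let $D_i$ be its deleted records, $\sigma_i$ the state of copy $j$ after it, and $T_i'$ the set used at the query. Given the earlier pairs, $(\sigma_i,T'_i)$ is drawn from a law that depends only on $\sigma_{i-1}$, where $\sigma_0$ is the initial state. When $D_i\ne\emptyset$, it is the real law for $D_i$.

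Define an ideal process that uses the ideal law in the blocks with $D_i\neq\emptyset$ and is otherwise the same. Couple the two processes maximally, block by block, for as long as they agree. They disagree with probability at most

$$\sum_{i:\,D_i\ne\emptyset}\mathbb E\,\mathrm{err}_{i,j}(D_i),\tag{4}$$

where $\mathrm{err}_{i,j}$ is the error function of copy $j$ in block $i$, and the expectation is over the real process.

In the ideal process, each block holds back a superset of $D_i$. After the final feeding, the copy has read every surviving record exactly once and no deleted record. The order is determined by sets drawn from the fixed distributions $\mu_j$, independently of the coins of $\mathcal A$ in this copy. The final state is therefore a replay of $A-D$.

Now average over the history and over $j$. A mixture of replays is a replay. At most $m$ blocks meet $D$, so by (3) the average of (4) is at most $\delta$.

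**Memory.** A note takes $O(S+Lm\log(Nn))$ bits. Up to logarithmic factors, $L=S^4m^2\gamma^{-12}$ and $R=m^2/\delta$. The algorithm keeps one block, $R$ states, $m$ requests and at most $\sqrt n\,R$ notes. This proves (a).

**Offline preprocessing.** For (b), treat all of $A$ as one block. Tag the copies of each element by $1,2,\dots$, and interpret the deletion of $k$ copies of an element as the deletion of its first $k$ records. The requests then determine the deleted records without positions. The analysis above applies, and only $R$ notes are kept.

**Random deletions.** For (c), use positions as tags and take $\gamma=\delta/8$. Run Encode once, on the whole stream and from the initial state, with $\mu$ the known distribution. The positions in $X_1,\dots,X_L$ can be drawn in advance, so this takes one pass and holds back at most $Lm$ records.

At the query, run Decode and feed $T'\setminus D$ from $\sigma$. Under the ideal law the result is a replay of $A-D$. By Lemma 2, the distance from the ideal law is at most $\delta$ on average over $D$. ∎

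### Proof of Theorem 4

Let $U=[k]\times[m]\times[8m]$. For each $i\in[k]$, the function reports the lexicographically largest $(j,v)$ such that $(i,j,v)$ is present, or that there is none. Keeping these $k$ maxima and the counter takes $S=O(k\log 2m)$ bits.

Insert $(i,j,v_{ij})$ for all $i$ and $j$, in a fixed order, with independent uniform $v_{ij}\in[8m]$. Let $\Pi$ be the memory afterwards. Given $\Pi$ and the values $v_{ij'}$ for $j'>j$, one can issue the at most $m-1$ corresponding deletions and read off $v_{ij}$ with probability at least $2/3$.

By Fano's inequality, the conditional entropy of $v_{ij}$ given this information is at most $1+\frac13\log(8m)$ bits. Apply the chain rule in order of decreasing $j$. The length of $\Pi$ is at least

$$km\big(\tfrac23\log(8m)-1\big)\ge\tfrac13km\log(8m)=\Omega(mS).\qquad∎$$
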